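# A Short Proof of Corrected Privacy Guarantees for Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bound of Ryffel, Bach and Pointcheval (2022) on the Rényi privacy loss of noisy stochastic gradient descent with a smooth and strongly convex loss. The bound is stated for every batch size, and in that generality it is false: we give a one-dimensional counterexample. We then prove it, with its original constant and for varying step sizes, under an explicit lower bound on the batch size. The proof is a short backward induction built on one coupling. It needs no stochastic calculus, no log-Sobolev inequality and no prior analysis of the sampled Gaussian mechanism. Finally, for small sampling rates and orders at least 2, we identify the missing hypothesis up to absolute constants.

## 1. Introduction

Rényi differential privacy (Mironov, 2017) measures how far the law of a trained model moves when one training record is replaced. For noisy stochastic gradient descent, composition gives a bound that grows linearly with the number of steps (Abadi et al., 2016). Chourasia et al. (2021) showed that the privacy loss stays bounded if only the last iterate is released, the objective is smooth and strongly convex, and full gradients are used.

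Ryffel, Bach and Pointcheval (2022), henceforth RBP, consider the version with random batches of size $m$ out of $n$ records, called DP-SGLD. Their main result, Theorem 3.2, asserts that it is $(\alpha,\varepsilon)$-Rényi differentially private with

$$\varepsilon=\frac{4\alpha L^2}{\lambda n^2\sigma^2}\bigl(1-e^{-\lambda T/2}\bigr)\tag{1}$$

for every $m$. Here $T$ is the sum of the step sizes, and the other notation is recalled in Section 3.

Ye and Shokri (2022) pointed out that the log-Sobolev step of that proof does not apply to random batches. They obtained different bounds from log-Sobolev inequalities for fixed batch sequences. Altschuler and Talwar (2022) obtained the order of (1) up to a logarithmic factor, under restrictions on $\alpha$ and $\sigma$. They combine shifted divergences with the analysis of the sampled Gaussian mechanism by Mironov et al. (2019). Their approach was refined by Chien and Li (2025) and by Bok et al. (2024), whose full-batch bound is exact. We are not aware of an earlier disproof of (1), or of a valid proof of (1) with its constant for small sampling rates.

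**Contributions.** The theorem of RBP cannot be proved at full strength, so we disprove it and give a simple proof of a corrected statement. Put

$$q=\frac mn,\qquad \zeta=\frac{L^2\max_k\eta_k}{m^2\sigma^2}.$$

- We show that (1) fails for a quadratic loss, whatever the number of steps. In one instance it promises $\varepsilon<1$ while the privacy loss exceeds $66$ (Proposition 3.1).
- We give a short proof of a bound valid for all parameters (Theorem 3.1). It implies (1) when $m=n$ or $\alpha\zeta\le 1/350$ (Corollary 3.1).
- We extend (1) to the range $\zeta\lesssim1$, $\alpha\zeta\lesssim\log(e/q)$. For $\alpha\ge2$ and $q\le1/100$, no condition on $(\alpha,q,\zeta)$ can do better, except in the constants (Theorem 4.1).

Several ingredients are borrowed. Splitting the noise in two is due to Altschuler and Talwar (2022). Lemma 3.1 is the shift-reduction lemma of Feldman et al. (2018), written in the quadratic form studied by Altschuler and Chewi (2023), whose convexity principle we also use. The transport in Lemma 3.2 is the one behind rectified flows and stochastic interpolants (Liu et al., 2023; Albergo et al., 2023), and its coupling of batches is standard (Balle et al., 2018). Our contribution is to use this transport to express the benefit of subsampling as a *distance*, which later gradient steps contract.

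## 2. Preliminaries

For $\alpha>1$ and probability measures $P,Q$, let

$$M_\alpha(P\|Q)=\int\Bigl(\frac{dP}{dQ}\Bigr)^\alpha dQ,\qquad R_\alpha(P\|Q)=\frac{\log M_\alpha(P\|Q)}{\alpha-1},$$

both being infinite unless $P\ll Q$. For a random variable $H\ge0$, write $\|H\|_r=(\mathbb EH^r)^{1/r}$.

**Definition 2.1** (Rényi differential privacy). An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-RDP if $R_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\varepsilon$ whenever $\mathcal D$ and $\mathcal D'$ differ in one record.

We use three standard facts (van Erven and Harremoës, 2014; Mironov, 2017). For Markov kernels $u\mapsto P_u,Q_u$ and random indices $U,U'$,

$$M_\alpha(\mathbb EP_U\,\|\,\mathbb EQ_U)\le\mathbb E\,M_\alpha(P_U\|Q_U),\tag{2}$$

$$R_\alpha(\mathbb EP_U\,\|\,\mathbb EQ_{U'})\le R_\alpha(U\|U')+\sup_uR_\alpha(P_u\|Q_u),\tag{3}$$

$$R_\alpha\bigl(\mathcal N(y,vI)\,\|\,\mathcal N(y',vI)\bigr)=\frac{\alpha\|y-y'\|^2}{2v}.\tag{4}$$

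Here $\mathbb EP_U$ denotes the mixture. Both (2) and (3) follow from data processing applied to the joint law of the index and the sample.

## 3. Privacy analysis of noisy stochastic gradient descent

We keep the assumptions of RBP throughout. The loss $\ell(\theta,\mathbf x)$ is $L$-Lipschitz, $\lambda$-strongly convex and $\beta$-smooth in $\theta$ on a closed convex set $\mathcal C\subseteq\mathbb R^d$. The step sizes used are numbered $\eta_1,\dots,\eta_K$ and lie in $(0,1/\beta)$, and $T=\sum_k\eta_k$.

> **Algorithm 1** (DP-SGLD). Start from $\theta_0\in\mathcal C$. For $k=1,\dots,K$, independently draw a uniform $m$-element subset $B_k$ of $\{1,\dots,n\}$ and $Z_k\sim\mathcal N(0,I)$, and set
> $$\theta_k=\Pi_{\mathcal C}\Bigl(\theta_{k-1}-\frac{\eta_k}m\sum_{i\in B_k}\nabla\ell(\theta_{k-1},\mathbf x_i)+\sqrt{2\eta_k}\,\sigma Z_k\Bigr).$$
> Release $\theta_K$.

RBP take $\theta_0\sim\Pi_{\mathcal C}(\mathcal N(0,\frac{2\sigma^2}\lambda I))$, and so do our counterexamples. Our upper bounds allow any initial law that does not depend on the data.

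Fix datasets $\mathcal D,\mathcal D'$ that differ at index $i_0$. For a step size $\eta$, let

$$F_B(\theta)=\theta-\frac\eta m\sum_{i\in B}\nabla\ell(\theta,\mathbf x_i),$$

and let $F'_B$ be the same map on $\mathcal D'$. The assumptions enter only through three classical facts: $\|\nabla\ell\|\le L$, the maps $F_B,F'_B$ are $(1-\lambda\eta)$-Lipschitz on $\mathcal C$, and the projection $\Pi_{\mathcal C}$ is $1$-Lipschitz. If $\mathcal C$ has empty interior, we work in its affine hull.

We first explain why (1) needs a further hypothesis. We then study the two parts of one step, and chain them backward from the output.

### 3.1. A counterexample for small batches

**Proposition 3.1** (Failure of the unrestricted bound). *Let $\mathcal C=[0,1]$ and $\ell(\theta,x)=\frac12(\theta-x)^2$ with $x\in\{0,1\}$, so that $L=\lambda=\beta=1$. Let $\eta_k=\frac12$, $\mathcal D=(1,0,\dots,0)$ and $\mathcal D'=(0,\dots,0)$. For all $K\ge1$ and $\alpha>1$, the two outputs satisfy*

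$$R_\alpha(\theta_K\|\theta'_K)\ge\frac1{16m^2\sigma^2}-\log3-\frac\alpha{\alpha-1}\log\frac{2n}m.$$

The proof is in Appendix B.1. In this example (1) is less than $4\alpha/(n^2\sigma^2)$, so it fails for small $\sigma$ whenever $n>8\sqrt\alpha\,m$. For $\alpha=2$, $n=100m$ and $\sigma^2=8/n^2$, the value (1) is below $1$ and the lower bound is above $66$.

The error lies in the sensitivity estimate, Lemma 3.3 of RBP. It weights the differing gradient by the prior probability $q$ that $i_0$ is in the batch, inside a conditional expectation. Given the iterate, the correct weight is the posterior probability, which can be close to $1$ when the noise is small.

### 3.2. One step of DP-SGLD

**Definition 3.1** (Close kernels). Let $V,\varepsilon\ge0$. Two kernels $P,Q$ are *$(V,\varepsilon)$-close* if

$$R_\alpha(P_\theta\|Q_{\theta'})\le\varepsilon+\frac{\alpha\|\theta-\theta'\|^2}{2V}\qquad\text{for all }\theta,\theta'.$$

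For $V=0$, this means only that $R_\alpha(P_\theta\|Q_\theta)\le\varepsilon$ for all $\theta$.

In view of (4), $V$ is the variance available to hide a difference between starting points. Adding noise increases it.

**Lemma 3.1** (Noise). *If kernels $P,Q$ on $\mathbb R^d$ are $(V,\varepsilon)$-close and $\xi\sim\mathcal N(0,vI)$ with $v>0$, then $\theta\mapsto\mathbb EP_{\theta+\xi}$ and $\theta\mapsto\mathbb EQ_{\theta+\xi}$ are $(V+v,\varepsilon)$-close.*

The next lemma replaces the faulty sensitivity estimate. The variable $H$ is an average of posterior probabilities that $i_0$ is in the batch.

**Lemma 3.2** (Sensitivity). *Let $\theta,\theta'\in\mathcal C$, $0<\eta<1/\beta$, $v>0$ and $\Delta=2L\eta/m$. Let $B$ be a uniform batch and let $\xi\sim\mathcal N(0,vI)$ be independent of it. There are jointly defined random variables $X,X'$ and $H\in[0,1]$ such that $X$ has the law of $F_B(\theta)+\xi$, $X'$ has the law of $F'_B(\theta')+\xi$, and*

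$$\|X-X'\|\le(1-\lambda\eta)\|\theta-\theta'\|+\Delta H,\qquad \|H\|_r\le q\,e^{(r-1)\Delta^2/(2v)}\quad(r\ge1).$$

Both lemmas are proved in Appendix A. For $m=n$, the second is immediate: use the same $\xi$ on both sides and take $H=1$.

### 3.3. Privacy guarantee for DP-SGLD

**Theorem 3.1** (RDP for every batch size). *For all $\alpha>1$, DP-SGLD is $(\alpha,\varepsilon)$-RDP with*

$$\varepsilon=\frac87\,\Gamma\,\frac{\alpha L^2}{n^2\sigma^2}\min\Bigl\{T,\frac2\lambda\Bigr\},\qquad\Gamma=\min\Bigl\{e^{35\alpha\zeta},\frac{n^2}{m^2}\Bigr\}.$$

*Sketch of proof.* We show by backward induction that the two kernels leading from $\theta_k$ to the output are close. At each step, seven eighths of the noise variance is added to $V$ by Lemma 3.1. The last eighth is used in Lemma 3.2, and part of $V$ is spent to hide the displacement $\Delta H$. Contraction magnifies the unspent part, so earlier steps cost geometrically less. The complete proof is in Appendix A.3.

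**Corollary 3.1** (The bound of RBP). *If $m=n$, or if $m^2\sigma^2\ge350\,\alpha L^2\max_k\eta_k$, then DP-SGLD is $(\alpha,\varepsilon)$-RDP with $\varepsilon$ given by (1).*

*Proof.* In both cases $\Gamma\le e^{1/10}$. Since $1-e^{-s/2}$ is concave and increasing,

$$\min\{s,2\}\le\frac{2}{1-e^{-1}}\bigl(1-e^{-s/2}\bigr)\qquad(s\ge0).$$

Take $s=\lambda T$ and note that $\frac87e^{1/10}\frac2{1-e^{-1}}<4$. ∎

**Discussion.** Under the same hypothesis, the corollaries of RBP for constant and decreasing step sizes follow by evaluating $T$. Their utility theorems set $\sigma^2=4\alpha L^2/(\varepsilon\lambda n^2)$ and $\eta_k\le1/(2\beta)$. Corollary 3.1 justifies the privacy of this calibration when $m=n$ or $m\ge7n\sqrt{\varepsilon\lambda/\beta}$. The numerical example after Proposition 3.1 uses this very calibration, so some restriction on $m$ is needed there too.

## 4. Range of validity of the original bound

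For small $q$, the hypothesis of Corollary 3.1 can be relaxed by a logarithmic factor, and no further. Thresholds of this shape are familiar for a single subsampled Gaussian release (Abadi et al., 2016; Bun et al., 2018). We have not optimized the constants.

**Theorem 4.1** (Range of validity).

*(a) If $\zeta\le10^{-6}$ and $\alpha\zeta\le10^{-6}\log(e/q)$, then DP-SGLD is $(\alpha,\varepsilon)$-RDP with $\varepsilon$ given by (1).*

*(b) Fix $\alpha\ge2$, a rational $q\in(0,1/100]$ and $\zeta>0$. If the guarantee (1) holds for every instance with these three values, then $\zeta<48$ and $\alpha\zeta\le64\log(1/q)$.*

*Sketch of proof.* Part (a) sharpens one moment estimate in the proof of Theorem 3.1. For part (b), one step on a quadratic loss converges, after rescaling, to a subsampled Gaussian release. The complete proof is in Appendix B.2.

## 5. Conclusion

The privacy bound of RBP is false for unrestricted batch sizes. It holds, with its original constant, when the noise conceals whether a given record was sampled, and one coupling and a backward induction suffice to prove this. The best constants in Theorem 4.1 remain to be determined.

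## A. (Proofs) Privacy analysis of noisy stochastic gradient descent

### A.1. Proof of Lemma 3.1

Let $h=\frac V{V+v}(\theta-\theta')$. Apply (3) to the kernels $u\mapsto P_{u+h}$ and $u\mapsto Q_u$, with $U=\theta-h+\xi$ and $U'=\theta'+\xi$. By (4),

$$R_\alpha(\mathbb EP_{\theta+\xi}\|\mathbb EQ_{\theta'+\xi})\le\frac{\alpha\|\theta-\theta'-h\|^2}{2v}+\varepsilon+\frac{\alpha\|h\|^2}{2V}=\varepsilon+\frac{\alpha\|\theta-\theta'\|^2}{2(V+v)}.$$

If $V=0$, then $h=0$ and the term in $\|h\|^2/V$ is absent. ∎

### A.2. Proof of Lemma 3.2

Put $g_B=F_B(\theta)-F'_B(\theta')$ and $y_B(s)=(1-s)F'_B(\theta')+sF_B(\theta)$ for $s\in[0,1]$. Then

$$\|g_B\|\le(1-\lambda\eta)\|\theta-\theta'\|+\Delta\mathbf 1_{\{i_0\in B\}}.$$

Let $\varphi$ be the density of $\xi$. With expectations over $B$, define

$$\rho_s(z)=\mathbb E\,\varphi(z-y_B(s)),\qquad u_s(z)=\frac{\mathbb E[g_B\,\varphi(z-y_B(s))]}{\rho_s(z)},\qquad \pi_s(z)=\frac{\mathbb E[\mathbf 1_{\{i_0\in B\}}\varphi(z-y_B(s))]}{\rho_s(z)}.$$

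*The coupling.* Differentiation gives $\partial_s\rho_s+\operatorname{div}(\rho_su_s)=0$. The field $u_s$ is smooth and bounded, so it has a flow of diffeomorphisms $\Phi_s$. By Liouville's formula, $\rho_s(\Phi_s(z))\det\nabla\Phi_s(z)$ is constant in $s$. Hence, if $X'$ has density $\rho_0$, then $X_s=\Phi_s(X')$ has density $\rho_s$.

Set $X=X_1$ and $H=\int_0^1\pi_s(X_s)\,ds$. The distance bound follows by integrating $\|u_s\|\le(1-\lambda\eta)\|\theta-\theta'\|+\Delta\pi_s$ along the path $X_s$.

*The moments.* Let $B^+=B$ if $i_0\in B$. Otherwise obtain $B^+$ by replacing a uniformly chosen element of $B$ with $i_0$. Then $B^+$ has the law of $B$ given $i_0\in B$. Therefore $\pi_s=q\rho_s^+/\rho_s$, where $\rho_s^+(z)=\mathbb E\,\varphi(z-y_{B^+}(s))$.

The two batches differ in at most one element, so $\|y_{B^+}(s)-y_B(s)\|\le\Delta$. By (2) and (4), for $r>1$,

$$\mathbb E\,\pi_s(X_s)^r=q^rM_r(\rho_s^+\|\rho_s)\le q^re^{r(r-1)\Delta^2/(2v)}.$$

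For $r=1$, the left side equals $q$. Jensen's inequality in $s$ gives the same bound for $\mathbb EH^r$. ∎

### A.3. Proof of Theorem 3.1

Let $P^k_\theta$ and $Q^k_\theta$ be the laws of the output on $\mathcal D$ and $\mathcal D'$ when the algorithm is restarted from $\theta_k=\theta$. Put $a=\frac74\sigma^2$, $c_k=1-\lambda\eta_k\in(0,1)$ and $\Delta_k=2L\eta_k/m$. Take any numbers $V_k\ge0$ and $w_k$ with

$$V_K=0,\qquad w_k\ge\tfrac12a\eta_k,\qquad c_k^2V_{k-1}+w_k\le V_k+a\eta_k.\tag{5}$$

We claim that $P^k,Q^k$ are $(V_k,\varepsilon_k)$-close, where

$$\varepsilon_k=\sum_{j>k}\frac{\Gamma\alpha q^2\Delta_j^2}{2w_j}.$$

This is clear for $k=K$.

*From $k$ to $k-1$.* Split the noise of step $k$ into independent parts of variances $\eta_k\sigma^2/4$ and $a\eta_k$. Let $\bar P,\bar Q$ be the kernels that add the second part, project, and then apply $P^k,Q^k$. The projection is $1$-Lipschitz, so by Lemma 3.1 they are $(V_k+a\eta_k,\varepsilon_k)$-close.

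Fix $\theta,\theta'\in\mathcal C$. If $V_{k-1}=0$, take $\theta=\theta'$ and omit the terms in $\|\theta-\theta'\|^2$ below. Lemma 3.2 with $v=\eta_k\sigma^2/4$ gives $X,X',H$ such that

$$P^{k-1}_\theta=\mathbb E\bar P_X,\qquad Q^{k-1}_{\theta'}=\mathbb E\bar Q_{X'},\qquad\|H\|_r\le qe^{8(r-1)\zeta}.$$

By Cauchy–Schwarz and (5),

$$\frac{\|X-X'\|^2}{V_k+a\eta_k}\le\frac{(c_k\|\theta-\theta'\|+\Delta_kH)^2}{c_k^2V_{k-1}+w_k}\le\frac{\|\theta-\theta'\|^2}{V_{k-1}}+\frac{\Delta_k^2H^2}{w_k}.$$

Put $t=\alpha(\alpha-1)\Delta_k^2/(2w_k)$, so that $t\le3\alpha^2\zeta$ by (5). Applying (2) with $U=(X,X')$ gives

$$R_\alpha(P^{k-1}_\theta\|Q^{k-1}_{\theta'})\le\varepsilon_k+\frac{\alpha\|\theta-\theta'\|^2}{2V_{k-1}}+\frac{\log\mathbb Ee^{tH^2}}{\alpha-1}.$$

The induction step thus reduces to

$$\log\mathbb Ee^{tH^2}\le\Gamma tq^2.\tag{6}$$

Since $H\le1$, the left side is at most $t=(n/m)^2tq^2$. Also, $e^x\le1+xe^x$ for $x\ge0$, so Minkowski's inequality gives

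$$\log\mathbb Ee^{tH^2}=\alpha\log\bigl\|e^{tH^2/\alpha}\bigr\|_\alpha\le t\,e^{t/\alpha}\|H\|_{2\alpha}^2\le tq^2e^{3\alpha\zeta+32\alpha\zeta}.$$

This proves (6) and the claim.

*Conclusion.* Both runs have the same initial law. By (2) with $U=\theta_0$, the privacy loss is at most

$$\varepsilon_0=\frac{2\Gamma\alpha L^2}{n^2}\sum_{k=1}^K\frac{\eta_k^2}{w_k}.$$

The choice $V_k=0$, $w_k=a\eta_k$ satisfies (5) and makes the sum equal to $T/a$.

For a second choice, let $p_k=\prod_{j>k}c_j$ and set

$$V_k=\frac a{2\lambda}\Bigl(\frac1{p_k}-1\Bigr),\qquad w_k=\frac{a\eta_k}{2p_k}.$$

Then $c_k^2V_{k-1}+w_k=V_k+\frac a{2\lambda}(1-c_k^2)\le V_k+a\eta_k$, so (5) holds. Since $\lambda\eta_kp_k=p_k-p_{k-1}$, the sum telescopes and is at most $2/(a\lambda)$. Taking the better of the two choices proves the theorem. ∎

## B. (Proofs) Counterexample and range of validity

### B.1. Proof of Proposition 3.1

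With $b_k=\mathbf 1_{\{1\in B_k\}}$, the two runs are

$$\theta_k=\Pi_{\mathcal C}\Bigl(\frac{\theta_{k-1}}2+\frac{b_k}{2m}+\sigma Z_k\Bigr),\qquad\theta'_k=\Pi_{\mathcal C}\Bigl(\frac{\theta'_{k-1}}2+\sigma Z_k\Bigr).$$

Let $S=[\frac1{2m},1]$. If $b_K=1$ and $Z_K\ge0$, then $\theta_K\in S$. Hence $\mathbb P(\theta_K\in S)\ge q/2$.

For $u\ge0$, let $G_k=\mathbb Ee^{u\theta'_k}$. From $e^{u\Pi_{\mathcal C}(z)}\le1+e^{uz}$ and Jensen's inequality,

$$G_0\le1+e^{u^2\sigma^2},\qquad G_k\le1+e^{u^2\sigma^2/2}\sqrt{G_{k-1}}.$$

By induction, $G_k\le3e^{u^2\sigma^2}$. Markov's inequality with $u=1/(4m\sigma^2)$ gives $\mathbb P(\theta'_K\in S)\le3e^{-1/(16m^2\sigma^2)}$. Finally, by data processing,

$$M_\alpha(\theta_K\|\theta'_K)\ge\mathbb P(\theta_K\in S)^\alpha\,\mathbb P(\theta'_K\in S)^{1-\alpha}.$$

Taking logarithms gives the result. ∎

### B.2. Proof of Theorem 4.1

**(a)** By the proofs of Theorem 3.1 and Corollary 3.1, it suffices to prove (6) with $\Gamma=e^{1/10}$. Put $\kappa=10^{-6}$, $\Lambda=\log(e/q)$ and $W=\max\{\log(H/q),0\}\in[0,\Lambda]$.

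We have $\mathbb E(H/q)^r\le e^{8r^2\zeta}$ for all $r>0$, using $\mathbb EH\le q$ and Jensen's inequality when $r<1$. Markov's inequality gives $\mathbb P(W>x)\le e^{-x^2/(32\zeta)}$ for $x>0$. Integrating this tail yields $\mathbb Ee^{W^2/(64\zeta)}\le2$.

By convexity of the exponential on $[0,\Lambda]$, we have $H\le qe^W\le q+3W/\Lambda$. Moreover, $t\le3\alpha^2\zeta\le3\kappa^2\Lambda^2/\zeta$, so $36t/\Lambda^2\le1/(64\zeta)$. Therefore

$$\mathbb Ee^{2tH^2}\le e^{4tq^2}\,\mathbb Ee^{36tW^2/\Lambda^2}\le2e^{4tq^2}.$$

Let $J=\sqrt\kappa/\zeta\ge\kappa^{-1/2}$. Using $e^x\le1+xe^x$, Minkowski's inequality and Cauchy–Schwarz,

$$\log\mathbb Ee^{tH^2}=J\log\bigl\|e^{tH^2/J}\bigr\|_J\le t\,\|H\|_{4J}^2\bigl(\mathbb Ee^{2tH^2}\bigr)^{1/(2J)}\le tq^2\exp\Bigl(64J\zeta+\frac{\log2+4tq^2}{2J}\Bigr).$$

Since $q\Lambda\le1$, the last exponent is at most $64\sqrt\kappa+\frac12\sqrt\kappa+6\kappa^{3/2}<\frac1{10}$.

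**(b)** Use the loss and datasets of Proposition 3.1 on $\mathcal C=[-1,1]$, so that $L=2$ and $\lambda=\beta=1$. Take $K=1$, $\eta=1-1/m$ and $\sigma^2=4\eta/(m^2\zeta)$. Let $m\to\infty$ along values for which $n=m/q$ is an integer. Each of these instances has the prescribed $q$ and $\zeta$, and

$$\theta_1=\Pi_{\mathcal C}\bigl((1-\eta)\theta_0+\eta b/m+\sqrt{2\eta}\,\sigma Z\bigr),$$

where $b\sim\mathrm{Bernoulli}(q)$ on $\mathcal D$ and $b=0$ on $\mathcal D'$.

Put $\mu=\sqrt{\zeta/8}$. After division by $\sqrt{2\eta}\,\sigma$, the two outputs converge in law to $\mu b+Z$ and $Z$. The value (1) is at most $2\alpha q^2\zeta=16\alpha q^2\mu^2$.

On a Polish space, Rényi divergence is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014, Theorem 19). With $Y=e^{\mu Z-\mu^2/2}$, the assumed guarantee therefore implies

$$\mathbb E(1-q+qY)^\alpha\le e^A,\qquad A=16\alpha(\alpha-1)q^2\mu^2.\tag{7}$$

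The left side is at least $q^\alpha e^{\alpha(\alpha-1)\mu^2/2}$. Since $\alpha/(\alpha-1)\le2$ and $16q^2\le\frac14$, we obtain $\alpha\mu^2\le8\log(1/q)$. This is the bound $\alpha\zeta\le64\log(1/q)$.

Now suppose that $\zeta\ge48$, that is, $\mu^2\ge6$. Then

$$A\le\frac{16q^2(\alpha\mu^2)^2}{\mu^2}\le171\,q^2\log^2(1/q)<1,$$

so $e^A\le1+2A$. For $x\ge-1$ and $\alpha\ge2$, we have $(1+x)^\alpha\ge1+\alpha x+\frac12\alpha(\alpha-1)x_+^2$, where $x_+=\max\{x,0\}$. Apply this with $x=q(Y-1)$, and use $\mathbb EY=1$ and $\mathbb E(Y-1)_+^2\ge e^{\mu^2}-2$. Then (7) gives $e^{\mu^2}-2\le64\mu^2$, which is false for $\mu^2\ge6$. Hence $\zeta<48$. ∎
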